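# Throughput-Optimal Scheduling with Multiple Service Frequency Constraints beyond Collocated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service frequency constraint divides time into frames of a link-specific length and requires the link to be scheduled in every frame. Zheng, Cai, Li and Gao gave a throughput-optimal policy under such constraints for collocated networks, where all links conflict. We remove this restriction. Our look-ahead policy is throughput-optimal in every network whose constraints can be met. For bounded arrivals approaching the relative interior of a facet of the capacity region, it also minimizes the mean workload asymptotically. Its running time is exponential in general. When the allowed sets of links form a matroid, we determine the capacity region in closed form and bound the queue length independently of the frame lengths. If the frequency constraints also have slack, the mean work per slot is polynomial in the input size, the arrival variance, and the reciprocals of the slack and the traffic margin. A second policy takes linear time per slot and is throughput-optimal in all feasible two-tier cellular networks.

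## I. Introduction

Wireless monitoring and streaming systems need more than a high average rate. Each user must also deliver a new block of data within each playback period, and these periods differ between users. Zheng, Cai, Li and Gao [1] model this by requiring link $i$ to be scheduled in every frame of $\delta_i$ slots. Their MSMW policy serves an unserved link whose frame ends first, and serves the longest queue when there is no such link. Their main theorem states that MSMW is throughput-optimal when all links conflict.

That theorem fails for MSMW on a path of three links. Give the two end links frame lengths $2$ and $3$, and the middle link frame length $6$. MSMW serves an end link in slots $1,3,4,5$ of every six, so the middle link gets rate at most $1/3$. Alternating between the ends and the middle meets all constraints and gives it rate $1/2$.

Mandatory services therefore have to be coordinated across links and across time. One can plan over the common period $T_0=\operatorname{lcm}(\delta_1,\dots,\delta_N)$, but this period can be exponentially long. Most of our work goes into removing it from the queue length and the running time.

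Let $\eta$ be the margin between the load and the capacity boundary, $\sigma^2$ the total arrival variance, and $R$ the largest number of simultaneous transmissions. We prove the following.

- **All networks.** The Look-Ahead Maximum Weight policy (LMW) is throughput-optimal whenever the constraints are feasible (Theorem 2). With bounded arrivals and one critical facet, it attains the optimal heavy-traffic constant (Theorem 4).
- **Matroid networks.** The capacity region has a closed form, and the mean total queue length under LMW is at most $(\sigma^2+52NR)/(2\eta)$ for all feasible frame lengths. If the constraints have slack $\gamma>0$, looking $N/\gamma$ slots ahead guarantees that they can be met forever (Lemma 3 and Theorem 2).
- **Cellular networks.** The Clocked Maximum Weight policy (CMW) is throughput-optimal in every feasible two-tier network. It uses $O(N)$ operations per slot and has mean total queue length at most $(\sigma^2+18N)/(2\eta)$. In other cellular networks it supports an explicit part of the capacity region (Theorem 3).

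A collocated network is both a matroid network and a two-tier network, so all three results cover the setting of [1].

Section II reviews earlier work and Section III fixes the model. Sections IV and V analyze the two policies. Section VI discusses the capacity region and heavy traffic, and Section VII closes with open questions.

## II. Related Works

Maximum weight scheduling and its quadratic drift analysis are due to Tassiulas and Ephremides [2]. Optimizing over one common frame is a standard way to handle deadlines [3], and stability in general networks follows that pattern. The heavy-traffic optimality of maximum weight scheduling without frequency constraints is due to Stolyar [4]. Our Theorem 4 adapts the drift method of Eryilmaz and Srikant [5], using the relative value functions of dynamic programming [6].

Li, Li and Eryilmaz [7] obtain throughput optimality together with statistical guarantees on service regularity. They do not enforce prescribed frames. We know of no earlier extension of the theorem of [1] beyond collocated networks. Requiring service in every sliding window is a different problem, and its feasibility is PSPACE-complete even when all links conflict [8].

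The stage rule of MSMW is earliest deadline first [9]. That this rule loses nothing on an evenly spread set of slots is known from real-time resource partitioning [10]. Choosing the slots first and then assigning jobs by deadline appears in [11]. Our two-tier model follows the macro/pico architecture studied in [12], and our general clock is the online rounding method of [13], [14]. We combine these tools with shares that change in every slot in response to the queues.

For fixed rates, Baruah et al. [15] obtain schedules by rounding a uniform fractional solution. Mendoza-Cadena, Merino, Nielsen and Schewior [16] extend this to matroids. The feasibility criterion in Lemma 3 is essentially theirs, and their construction solves a problem over the whole common period. Arndt, Moseley and Pruhs [17] achieve discrepancy $33$ in polynomial time, which does not ensure service in every frame. These works do not treat queues with unknown arrival rates.

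## III. Network Model and Preliminaries

### A. Network Model

There are $N$ links. The sets that may transmit together form a family $\mathcal I$, which contains all singletons and is closed under taking subsets. The independent sets of a conflict graph are the case considered in [1]. We identify sets with their $0/1$ vectors. Let $P$ be the convex hull of $\mathcal I$, and let $R=\max_{I\in\mathcal I}|I|$. We write $x(A)=\sum_{i\in A}x_i$.

The frames of link $i$ are the intervals $((j-1)\delta_i,j\delta_i]$ for $j\ge1$. Put $f_i=1/\delta_i$. A schedule $S[1],S[2],\ldots\in\mathcal I$ is *valid* if it serves each link in each of its frames. The network is *feasible* if a valid schedule exists.

As in [1], queues are measured in slots of transmission time:
$$Q_i[t+1]=(Q_i[t]-S_i[t])^++a_i[t],\qquad Q[1]=0. \tag{1}$$
The nonnegative vectors $a[t]$ are i.i.d., with mean $\rho$ and $\sigma^2=\sum_i\operatorname{Var}(a_i[t])<\infty$. A policy chooses $S[t]$ before seeing $a[t]$.

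**Definition 1.** A policy *supports* the arrivals if its schedule is always valid and $\limsup_{\tau}\bar Q_\tau<\infty$, where
$$\bar Q_\tau=\frac1\tau\sum_{t\le\tau}E\|Q[t]\|_1 .$$

No frame crosses a multiple of $T_0$. Let $Y$ be the set of vectors $T_0^{-1}\sum_{t\le T_0}S[t]$ over all valid schedules. Define
$$\Lambda=\{\rho\ge0:\rho\le y\text{ for some }y\in\operatorname{conv}Y\},\qquad \Lambda^*=\{\rho\ge0:\max(\rho,f)\in P\},$$
where the maximum is taken coordinatewise.

**Lemma 1.** *If some policy supports the arrivals, then $\rho\in\Lambda$. Moreover, $\Lambda\subseteq\Lambda^*$.*

*Proof.* Summing (1) gives $(t-1)\rho\le\lceil t/T_0\rceil T_0\,y_t+EQ[t]$ for some $y_t\in\operatorname{conv}Y$. Divide by $t$ and pass to the limit along times at which $E\|Q[t]\|_1$ stays bounded. For the second claim, every $y\in\operatorname{conv}Y$ satisfies $y\ge f$ and $y\in P$. ∎

**Definition 2.** The vector $\rho$ has *margin* $\eta>0$ if $\rho+\eta\mathbf 1\in\Lambda$. A policy is *throughput-optimal* if it supports all arrivals whose mean has positive margin.

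In a feasible network, $\Lambda$ is convex, is closed downward, and contains the positive vector $f$. Hence vectors with positive margin are dense in it, and we call $\Lambda$ the capacity region. The analogous density statement holds for $\Lambda^*$.

**Definition 3.** A *matroid network* is one in which $\mathcal I$ is a matroid. If its rank function is $\operatorname{rk}$, its *slack* is
$$\gamma=\min_{A\ne\emptyset}\bigl(\operatorname{rk}(A)-f(A)\bigr).$$

For example, suppose that there are several channels, each link can use one channel from its own list, and each channel carries one link per slot. Then $\mathcal I$ is a transversal matroid. Collocated networks are the matroids of rank one.

### B. Preliminaries

We use the following classical facts; see [18, Chapters 40 and 42].

**Theorem 1.**

1. *For a matroid, $P=\{x\ge0:x(A)\le\operatorname{rk}(A)\text{ for all }A\}$.*
2. *The greedy algorithm finds a basis of maximum weight. For every $\lambda$, this basis contains a basis of the elements of weight greater than $\lambda$.*
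3. *Given finitely many matroids with rank functions $r_u$ on one ground set, the unions of one independent set from each form a matroid. Its rank on $X$ is $\min_{J\subseteq X}\bigl(|X\setminus J|+\sum_u r_u(J)\bigr)$.*
4. *Given a partitioned independent set of this union and a new element, one breadth-first search of the exchange graph either inserts the element or finds the circuit it creates. In the second case it yields a new partition with any chosen member of the circuit removed.*

Both policies are analyzed through the same drift estimate.

**Lemma 2.** *Suppose that $\rho\le\mathbf 1$, $\|\rho\|_1\le R$, and*
$$\sum_{t\le\tau}E\bigl[Q[t]\cdot(S[t]-\rho-\eta\mathbf 1)\bigr]\ge-C\tau .$$
*Then $E\|Q[\tau+1]\|_2^2+2\eta\tau\bar Q_\tau\le(\sigma^2+2R+2C)\tau$.*

*Proof.* By (1),
$$Q_i[t+1]^2\le Q_i[t]^2+S_i[t]+a_i[t]^2+2Q_i[t]\bigl(a_i[t]-S_i[t]\bigr).$$
Sum over $i$ and $t$ and take expectations. Use the independence of $a[t]$ and $Q[t]$, together with $\|S[t]\|_1\le R$ and $E\|a[t]\|_2^2\le\sigma^2+R$. ∎

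## IV. Look-Ahead Maximum Weight Scheduling Policy

### A. LMW Scheduling Policy

Fix a history $S[1],\dots,S[t-1]$ that has missed no frame. A *plan with horizon $h\ge t-1$* is a sequence $S_t,\dots,S_h\in\mathcal I$ that, together with the history, serves every frame ending by slot $h$. The history is *safe* if it extends to a valid schedule.

LMW divides time into epochs and has two phases.

*Phase 1: Horizon.* An epoch that starts in slot $b+1$ has length $L=\lfloor\|Q[b+1]\|_\infty\rfloor+1$ and ends in slot $e=b+L$. In a matroid network with $\gamma>0$, set
$$h=e+L+\lceil N/\gamma\rceil .$$
In every other network, let $h$ be the least multiple of $T_0$ with $h\ge e$.

*Phase 2: Scheduling.* In each slot $t$ of the epoch, find a plan with horizon $h$ that maximizes $Q[t]\cdot\sum_{u=t}^hS_u$. Transmit its first set.

For an example, let any two of three links be allowed, with frame lengths $(4,2,2)$. Serving the earliest frame ends first selects links 2 and 3 in every odd slot, so link 1 gets rate at most $1/2$. If link 1 has the strictly longest queue at an odd slot, an optimal plan instead serves it in every slot and separates links 2 and 3.

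In general networks the plan is found by exhaustive search. In matroid networks we describe it by *jobs*, each with a link and a window of slots:

- Each unserved frame ending by $h$ gives a *mandatory* job. Its window is the part of the frame from slot $t$ on. Let $\mathcal M$ be the set of these jobs.
- Each link and each slot $u\in[t,h]$ give an *optional* job with window $\{u\}$.

For a set $J$ of jobs, let $J_u$ be the set of links having a job in $J$ whose window contains $u$. The job sets that can be served in slot $u$ form a matroid with rank function $J\mapsto\operatorname{rk}(J_u)$. Let $\mathcal U$ be the union of these matroids. Plans correspond to partitioned independent sets of $\mathcal U$ that contain $\mathcal M$. By Theorem 1, a plan exists exactly when
$$|J|\le\sum_u\operatorname{rk}(J_u)\qquad\text{for all }J\subseteq\mathcal M. \tag{2}$$

A mandatory job whose window is a whole frame contributes exactly $1$ to $\sum_uf(J_u)$. Each link has at most one mandatory job whose frame is cut short by the history. Therefore
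$$\sum_uf(J_u)\ge|J|-N\qquad\text{for }J\subseteq\mathcal M, \tag{3}$$
and the sum equals $|J|$ if no frame in $J$ is cut short.

We now bound the cost of planning $n$ slots. Give each optional job the queue length of its link as its weight, and make all mandatory jobs heavier. A maximum weight basis of $\mathcal U$ is then an optimal plan.

To find one, split the slots into two halves and solve each half recursively for the jobs contained in it. At most $N$ jobs cross the middle. Insert them one at a time, removing a lightest member whenever a circuit appears. Each link has at most two jobs available in any slot, so one exchange graph needs $O(N^2n)$ independence tests. A single slot needs $O(N^3)$ tests, and the total is
$$O(N^3n\log(2n)). \tag{4}$$
Planning splits at multiples of $T_0$, so the first set can always be found with $n\le T_0$. The slack $\gamma$ is computed once, by submodular minimization [18].

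### B. Performance of LMW

We first show that a finite look-ahead never leads to a later missed frame.

**Lemma 3.** *A matroid network is feasible if and only if $f\in P$. If $\gamma>0$ and a history of $e$ slots has a plan with horizon $h\ge e+N/\gamma$, then that history is safe.*

*Proof.* Feasibility implies $f\in P$ by Lemma 1. Conversely, take the empty history and horizon $T_0$. No frame is cut short, so $f\in P$ gives $|J|=\sum_uf(J_u)\le\sum_u\operatorname{rk}(J_u)$. Thus (2) holds, and the resulting plan can be repeated.

For the second claim it suffices to verify (2) for a horizon $h'\ge h$ that is a multiple of $T_0$. Let $J$ be a set of mandatory jobs for $h'$.

Suppose that $J_u\ne\emptyset$ for all $u\in(e,h]$. By (3),
$$\sum_u\operatorname{rk}(J_u)\ge\sum_uf(J_u)+\gamma(h-e)\ge|J| .$$

Otherwise choose $u_0\in(e,h]$ with $J_{u_0}=\emptyset$. Every window in $J$ lies entirely before or entirely after $u_0$. The earlier jobs are served by the given plan, so they satisfy the inequality in (2). The later jobs have whole frames as windows, so they satisfy it because $f\in P$. The two groups use disjoint slots, and their inequalities add. ∎

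**Lemma 4.** *In every feasible network, LMW always finds a plan and produces a valid schedule.*

*Proof.* We show by induction that the history is safe at the start of each epoch. The empty history is safe. A safe history has a plan for every horizon, and within an epoch the remainder of each plan is a plan for the next slot. Hence the history at the end of the epoch has a plan with horizon $h$. If $h$ is a multiple of $T_0$, any valid schedule can be appended to that plan. Otherwise Lemma 3 applies. ∎

We turn to the queues. For weights $w\ge0$, let $F_t(w)$ be the maximum of $w\cdot\sum_{u=t}^hS_u$ over all plans. Put
$$\Phi(w)=\max_{y\in\Lambda}w\cdot y,\qquad V_t(w)=F_t(w)-(h-t+1)\Phi(w).$$
Thus $V_t$ compares the best plan with the best long-run service. We need the bounds
$$|V_t(w)|\le K\|w\|_\infty,\qquad |V_t(w)-V_t(w')|\le2K\|w-w'\|_1. \tag{5}$$

**Lemma 5.** *Suppose that the network is feasible and a plan with horizon $h$ exists.*

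1. *If $h$ is a multiple of $T_0$, then (5) holds with $K=RT_0$, and $V_t$ does not depend on which multiple is used.*
2. *In a matroid network, (5) holds with $K=2N$ for every $h$. Moreover,*
$$\Lambda=\Lambda^*=\{y\ge0:y(A)\le\phi(A)\text{ for all }A\},\qquad \phi(A)=\min_{B\supseteq A}\bigl(\operatorname{rk}(B)-f(B\setminus A)\bigr).$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *LMW is throughput-optimal in every feasible network. If $\rho$ has margin $\eta$, the following hold for every $\tau$.*

1. *In a matroid network, $\Lambda=\Lambda^*$ and*
$$\bar Q_\tau\le B_0:=\frac{\sigma^2+52NR}{2\eta}.$$
2. *In a matroid network with $\gamma>0$, planning uses on average $O\bigl(N^3(N/\gamma+B_0)\log(2T_0)\bigr)$ expected independence tests per slot.*
3. *In every other network, $\bar Q_\tau\le(\sigma^2+26R^2T_0)/(2\eta)$.*

*Proof.* The schedule is valid by Lemma 4. Let $K=2N$ in a matroid network and $K=RT_0$ otherwise. Put $d[t]=\|Q[t+1]-Q[t]\|_1$, so that $Ed[t]\le2R$.

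Fix an epoch and its horizon. Since $S[t]$ begins an optimal plan,
$$F_t(Q[t])=Q[t]\cdot S[t]+F_{t+1}(Q[t]).$$
By (5),
$$\begin{aligned}
Q[t]\cdot S[t]-\Phi(Q[t])&=V_t(Q[t])-V_{t+1}(Q[t])\\
&\ge V_t(Q[t])-V_{t+1}(Q[t+1])-2Kd[t].
\end{aligned}$$
Sum this over an initial part $b<t\le b'$ of the epoch. Since $\|Q[b'+1]\|_\infty\le\|Q[b+1]\|_\infty+\sum_{b<t\le b'}d[t]$, the sum is at least
$$-2K\|Q[b+1]\|_\infty-3K\sum_{b<t\le b'}d[t].$$

Now add over all epochs meeting $[1,\tau]$. For a completed epoch, $\|Q[b+1]\|_\infty$ is at most its length. For the possibly incomplete last epoch, it is at most $\sum_{t\le\tau}d[t]$. Hence
$$\sum_{t\le\tau}E\bigl[Q[t]\cdot S[t]-\Phi(Q[t])\bigr]\ge-2K\tau-5K\sum_{t\le\tau}Ed[t]\ge-12KR\tau .$$
We have $\Phi(Q[t])\ge Q[t]\cdot(\rho+\eta\mathbf 1)$, so Lemma 2 gives $\bar Q_\tau\le(\sigma^2+26KR)/(2\eta)$. With Lemma 5, this proves items 1 and 3.

In the $j$th slot of an epoch, the longest queue is at least $L-j$. Its average over any initial part of the epoch is therefore at least $(L-1)/2$. So the expected time average of $L$ is at most $2B_0+1$. Item 2 follows from (4) with $n\le\min(T_0,\,2L+\lceil N/\gamma\rceil)$. ∎

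## V. Clocked Maximum Weight Scheduling Policy

### A. CMW Scheduling Policy

In a *cellular network* the links are partitioned into $k$ cells. Each cell serves at most one link per slot, and the active cells must belong to a family $\mathcal H$ that is closed under taking subsets. Let $P_{\mathcal H}\subseteq\mathbb R^k$ be its convex hull.

The network is *two-tier* if the cells are divided into two tiers and $\mathcal H$ consists of all subsets of either tier. An example is a macro cell that conflicts with any number of mutually compatible small cells. A tier may be empty, and a maximum over an empty tier is zero.

CMW reserves a share $\psi_g$ of the slots for cell $g$. In a two-tier network, $\psi_g=f(g)$. Otherwise $\psi_g=f(g)+k/\delta_g$, where $\delta_g$ is the shortest frame length in the cell. We assume that $\psi\in P_{\mathcal H}$. Write $M_g[t]=\max_{i\in g}Q_i[t]$.

*Phase 1: Shares.* Choose $\theta[t]\in P_{\mathcal H}$ with $\theta[t]\ge\psi$ to maximize $\sum_gM_g[t]\theta_g[t]$.

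For two tiers this choice is explicit. Let $\alpha$ and $\beta$ be the largest values of $f(g)$ in tiers 1 and 2. Set $p[t]=1-\beta$ if the sum of $M_g[t]$ over tier 1 is at least that over tier 2, and set $p[t]=\alpha$ otherwise. Give share $p[t]$ to each cell of tier 1 and $1-p[t]$ to each cell of tier 2. This is optimal because every admissible $\theta$ is dominated by such a vector with $p\in[\alpha,1-\beta]$.

*Phase 2: Clock.* For two tiers, activate tier 1 exactly when $\lfloor\sum_{u\le t}p[u]\rfloor$ increases, and activate tier 2 otherwise.

In other networks, keep nonnegative weights of total $k$ on the members of $\mathcal H$, initially all on $\emptyset$. Add a convex decomposition of $\theta[t]$. By Carathéodory's theorem, the weights can be moved to at most $k+1$ sets without changing their total or their weighted vector sum. Some set then has weight at least $1$. Activate it and subtract $1$ from its weight.

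*Phase 3: Scheduling.* Each active cell applies the rule of [1]. It serves an unserved current frame with the earliest end, or a longest queue if there is no such frame.

For two tiers, a slot takes $O(N)$ arithmetic operations. Other cellular networks also require linear programs whose numbers of variables and constraints depend only on $k$.

Let $\chi_g[t]$ indicate that cell $g$ is active. The clocks satisfy
$$0\le\sum_{u\le t}\bigl(\theta_g[u]-\chi_g[u]\bigr)\le D, \tag{6}$$
with $D=1$ for two tiers and $D=k$ otherwise, except that the sum changes sign for cells of tier 2. For tier 1 the sum is a fractional part. For the general clock it is the remaining weight on sets containing $g$.

### B. Performance of CMW

**Lemma 6.** *CMW produces a valid schedule.*

*Proof.* An interval of $\ell$ slots contains at most $\lfloor f(g)\ell\rfloor$ whole frames of links in cell $g$. We first check that the cell has at least as many active slots there as whole frames.

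The two-tier clock gives the tiers at least $\lfloor\alpha\ell\rfloor$ and $\ell-\lceil(1-\beta)\ell\rceil=\lfloor\beta\ell\rfloor$ slots, respectively. For the general clock, an interval containing a frame has $\ell\ge\delta_g$. By (6), the cell then gets at least $\psi_g\ell-k\ge f(g)\ell$ slots.

Suppose that the first missed frame of $g$ ends at $t$. Let $s\le t$ be the last active slot in which the cell did not serve a previously unserved frame ending by $t$. Put $s=0$ if there is none. By the priority rule, no such frame was waiting at $s$. Thus the missed frame lies in $(s,t]$, and every active slot in $(s,t]$ serves a further, distinct frame lying in that interval. This contradicts the count above. ∎

**Theorem 3.** *Suppose that, for some $\eta>0$, the vector*
$$\theta^*_g=\max\Bigl\{\psi_g,\ \sum_{i\in g}\max(\rho_i+\eta,f_i)\Bigr\}$$
*belongs to $P_{\mathcal H}$. Then CMW supports the arrivals, and for every $\tau$,*
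$$\bar Q_\tau\le\frac{\sigma^2+10N+8Dk}{2\eta}.$$
*In particular:*

1. *In every feasible two-tier network, $\Lambda=\Lambda^*$ and CMW is throughput-optimal. At margin $\eta$ it has $\bar Q_\tau\le(\sigma^2+18N)/(2\eta)$.*
2. *In every cellular network, CMW supports all arrivals with positive margin for which $\sum_{i\in g}(\rho_i-f_i)^+\ge k/\delta_g$ in each cell.*

*Proof.* See Appendix B. ∎

## VI. Discussion

### A. Shape of the Capacity Region

In matroid and two-tier networks, the constraints have exactly the effect of raising each load $\rho_i$ to $\max(\rho_i,1/\delta_i)$. This is false for general conflict graphs.

Take three mutually conflicting links $a,b,c$ with frame length $4$. Add mutually compatible links $a',b',c'$ with frame length $2$, where each primed link conflicts with the two unprimed links of other letters. The average of
$$\{a,a'\},\quad\{b,b'\},\quad\{c,c'\},\quad\{a',b',c'\}$$
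is $f$, so $\Lambda^*\ne\emptyset$. In a valid schedule, two of $a,b,c$ would occupy both slots of $\{1,2\}$ or both slots of $\{3,4\}$. Their common primed neighbor would miss that frame. Hence $\Lambda=\emptyset$.

### B. Queue Length in Heavy Traffic

Fix a feasible network and a facet $\{y\in\Lambda:c\cdot y=\Phi(c)\}$, with $c\ge0$ and $\|c\|_2=1$. Let $\rho^*$ lie in its relative interior. We call $c\cdot Q$ the *workload*.

**Theorem 4.** *Consider uniformly bounded arrival laws whose means tend to $\rho^*$, with $\varepsilon=\Phi(c)-c\cdot\rho>0$. Put $\nu^2=\operatorname{Var}(c\cdot a[t])$. Every policy that produces valid schedules satisfies*
$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}E[c\cdot Q[t]]\ge\frac{\nu^2}{2\varepsilon}-O(1),$$
*whereas LMW satisfies*
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}E[c\cdot Q[t]]\le\frac{\nu^2}{2\varepsilon}+O(\varepsilon^{-1/2}).$$
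*In a matroid network, $c=\mathbf 1_A/\sqrt{|A|}$ for some $A$, and both bounds also hold with $\|Q[t]\|_1/\sqrt{|A|}$ in place of $c\cdot Q[t]$. The implied constants depend on the network, its frame lengths, $\rho^*$ and the arrival bound.*

*Proof.* See Appendix C. ∎

The order $1/\eta$ in Theorems 2 and 3 is therefore necessary. We do not compare these bounds with [1, Theorem 5], which cannot hold as stated. For one link with $\delta_1=2$ and arrivals in $\{0,2\}$, that bound stays finite as $\rho\to1$, while the lower bound above diverges.

## VII. Conclusion

We have extended throughput-optimal scheduling with service frequency constraints from collocated networks to all feasible networks, and shown heavy-traffic optimality at a single facet for bounded arrivals. In matroid and two-tier networks, the capacity region is explicit and the queue bounds do not depend on the frame lengths.

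Two limitations remain. LMW uses exhaustive search in general networks. In matroid networks its cost grows with the queue length and with $1/\gamma$, and at zero slack it plans to the end of the common period. We leave open whether these dependences can be removed, as they are for two-tier networks.

## Appendix A: Proof of Lemma 5

*Part 1.* Let $h_0$ be the least multiple of $T_0$ with $h_0\ge t-1$. Each full period after $h_0$ is optimized separately and contributes $T_0\Phi(w)$. Thus $V_t(w)$ is the optimal weight on $[t,h_0]$ minus $(h_0-t+1)\Phi(w)$. Both terms lie in $[0,RT_0\|w\|_\infty]$. Both are maxima of linear functions with coefficients in $[0,T_0]$, so both are $T_0$-Lipschitz in the $\ell_1$ norm. This gives (5).

*Part 2.* Put $n=h-t+1$. We first show that, for every set $A$ of links,
$$-N\le F_t(\mathbf 1_A)-n\phi(A)\le2N. \tag{7}$$

For the upper bound, let $B\supseteq A$ attain $\phi(A)$. A plan gives $B$ at most $n\operatorname{rk}(B)$ services. It must give each $i\in B\setminus A$ at least $nf_i-2$ services, since $[t,h]$ contains at least that many whole frames of $i$. Subtraction gives the bound.

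For the lower bound, let $\mathcal M'$ consist of the mandatory jobs of links outside $A$. Let $X$ consist of $\mathcal M$ and the optional jobs of links in $A$. Since $\mathcal M$ is independent in $\mathcal U$, it extends to a basis of $X$. Hence
$$F_t(\mathbf 1_A)=\operatorname{rank}_{\mathcal U}(X)-|\mathcal M'| .$$

Fix $J\subseteq X$, and let $o_u$ count the optional jobs in $X\setminus J$ with window $\{u\}$. Every link in $A\setminus J_u$ contributes to $o_u$, so
$$o_u+\operatorname{rk}(J_u)\ge\operatorname{rk}(J_u\cup A)\ge\phi(A)+f(J_u\setminus A).$$
We have $J_u\setminus A=(J\cap\mathcal M')_u$. Summing over $u$ and applying (3) gives
$$|X\setminus J|+\sum_u\operatorname{rk}(J_u)\ge|\mathcal M'\setminus J|+n\phi(A)+|J\cap\mathcal M'|-N.$$
The right side is $|\mathcal M'|+n\phi(A)-N$. The rank formula in Theorem 1 completes the proof of (7).

For $w\ge0$, let $A_\lambda=\{i:w_i>\lambda\}$. Run the greedy algorithm on $\mathcal U$ with the mandatory jobs first. By Theorem 1, the resulting plan maximizes the service of every $A_\lambda$ simultaneously. Therefore
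$$F_t(w)=\int_0^\infty F_t(\mathbf 1_{A_\lambda})\,d\lambda .$$
Here $\phi(\emptyset)=0$, because $f\in P$. Take $t=1$ and let $h$ tend to infinity through multiples of $T_0$. Since $F_1(w)=h\Phi(w)$, (7) yields
$$\Phi(w)=\int_0^\infty\phi(A_\lambda)\,d\lambda. \tag{8}$$

For general $t$ and $h$, it follows that $V_t(w)$ is the integral of $F_t(\mathbf 1_{A_\lambda})-n\phi(A_\lambda)$. This integrand has absolute value at most $2N$ and vanishes for $\lambda\ge\|w\|_\infty$. The level sets of $w$ and $w'$ differ only on a set of $\lambda$ of measure at most $\|w-w'\|_1$. This proves (5) with $K=2N$.

Finally, $\Lambda$ consists of the vectors $y\ge0$ with $w\cdot y\le\Phi(w)$ for all $w\ge0$. By (8), these are the vectors with $y(A)\le\phi(A)$ for all $A$. Every $y\in\Lambda^*$ is such a vector, since $y(A)+f(B\setminus A)\le\operatorname{rk}(B)$ for $B\supseteq A$. Lemma 1 gives the reverse inclusion. ∎

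## Appendix B: Proof of Theorem 3

Since $\psi\le\theta^*$, we have $\psi\in P_{\mathcal H}$, and Lemma 6 applies. The hypothesis also gives $\rho(g)\le1$ for each cell and $\|\rho\|_1\le R$.

Let $m_i[t]$ indicate that link $i$ receives the first service of its current frame in slot $t$. Every other service goes to a longest queue of its cell. Omitting the slot index,
$$Q\cdot S=\sum_g\Bigl(M_g\chi_g-\sum_{i\in g}(M_g-Q_i)m_i\Bigr). \tag{9}$$

Let $\Psi$ be the right side of (9) with $\theta_g$ in place of $\chi_g$ and $f_i$ in place of $m_i$. Put $y_i=\max(\rho_i+\eta,f_i)$. The vector $\theta^*$ is admissible in Phase 1 and satisfies $\theta^*_g\ge y(g)$. Hence
$$\Psi\ge\sum_g\sum_{i\in g}\bigl(M_g(y_i-f_i)+Q_if_i\bigr)\ge Q\cdot y\ge Q\cdot(\rho+\eta\mathbf 1).$$

It remains to compare $\Psi$ with $Q\cdot S$. If $z[1]=0$ and the partial sums of $x[t]$ have absolute value at most $D'$, summation by parts gives
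$$\Bigl|\sum_{t\le\tau}z[t]x[t]\Bigr|\le2D'\sum_{t<\tau}|z[t+1]-z[t]|. \tag{10}$$
The partial sums of $\chi_g-\theta_g$ are bounded by $D$ in absolute value. Those of $m_i-f_i$ are bounded by $1$, since each frame has exactly one first service.

In one slot, both $M_g$ and $M_g-Q_i=\max_{j\in g}(Q_j-Q_i)$ change by at most $\sum_{j\in g}|Q_j[t+1]-Q_j[t]|$. This sum has expectation at most $1+\rho(g)\le2$. Applying (10) to each term of (9) gives
$$E\Bigl|\sum_{t\le\tau}\bigl(Q[t]\cdot S[t]-\Psi[t]\bigr)\Bigr|\le(4Dk+4N)\tau .$$
Lemma 2 and $R\le N$ give the stated bound.

If $\rho+\eta\mathbf 1\in\Lambda^*$, then $(y(g))_g\in P_{\mathcal H}$. In both listed cases $y(g)\ge\psi_g$, so the hypothesis of the theorem holds. By Lemma 1, this covers every $\rho$ with margin $\eta$. For two tiers we have $D=1$ and $k\le N$, and CMW supports a dense subset of $\Lambda^*$. Since $\Lambda$ is closed, Lemma 1 gives $\Lambda=\Lambda^*$. ∎

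## Appendix C: Proof of Theorem 4

In this appendix $V_t$ always uses a horizon that is a multiple of $T_0$. The letter $C$ denotes constants independent of $\varepsilon$, $t$ and $\tau$. For a valid schedule, define the regret
$$G_t(w)=\Phi(w)+V_t(w)-V_{t+1}(w)-w\cdot S[t]. \tag{11}$$
It equals $F_t(w)-w\cdot S[t]-F_{t+1}(w)$, so it is nonnegative. It is positively homogeneous, and it is $C$-Lipschitz by Lemma 5. Taking the horizon at the end of the current period shows that $G_t(c)$ has only finitely many possible values.

Let $z_i[t]=(S_i[t]-Q_i[t])^+$ be the unused service. Put
$$q_t=c\cdot Q[t],\qquad W_t=q_t-V_t(c),\qquad \xi_t=c\cdot a[t]-\Phi(c),\qquad U_t=G_t(c)+c\cdot z[t].$$
Then $W_1=0$, $|W_t-q_t|\le C$, $0\le U_t\le C$, $E\xi_t=-\varepsilon$, and
$$W_{t+1}=W_t+\xi_t+U_t. \tag{12}$$

*Part 1: The lower bound.* Let $Z_1=0$ and $Z_{t+1}=(Z_t+\xi_t)^+$. Induction using (12) gives $W_t+C\ge Z_t$. This reflected walk has bounded steps and negative drift, so it converges, with its moments, to a stationary variable $Z$.

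Put $I=(-Z-\xi)^+$, where $\xi$ is an independent step. Balancing the first two moments gives $EI=\varepsilon$ and $2\varepsilon EZ=E\xi^2-EI^2$. Since $I\le C$, we get $EZ\ge\nu^2/(2\varepsilon)-C$, which proves the lower bound.

*Part 2: Under LMW, the queues stay near the direction $c$.* We first claim that
$$G_t(Q[t])\le C. \tag{13}$$
If the horizon of LMW reaches the end of the current period, this regret is zero. Otherwise Phase 1 implies $L<T_0$. Bounded arrivals then give $\|Q[t]\|_\infty\le C$, and (13) follows.

Let $p_t=Q[t]-q_tc$ and $X_t=\|p_t\|_2$. Because $\rho^*$ is in the relative interior of the facet, there is a $\kappa>0$ such that $\rho^*+v\in\Lambda$ whenever $v\perp c$ and $\|v\|_2\le2\kappa$. Choose $v$ of length $2\kappa$ in the direction of $p_t$, or $v=0$ if $p_t=0$. For $\|\rho-\rho^*\|_2\le\kappa$, this gives
$$\Phi(Q[t])-q_t\Phi(c)-p_t\cdot\rho\ge\kappa X_t. \tag{14}$$

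Consider the $n$ slots $t\le u<t+n$, with constants for now independent of $n$. By (13) and bounded increments, $G_u(Q[t])\le Cn$. Sum (11) over these slots for $w=Q[t]$ and for $w=q_tc$, and subtract. The Lipschitz bound on $V$ and the inequality $G_u(q_tc)\ge0$ give
$$\sum_up_t\cdot S[u]\ge n\bigl(\Phi(Q[t])-q_t\Phi(c)\bigr)-CX_t-Cn^2 .$$
If $z_i[u]>0$, then $Q_i[t]\le n$. Hence $\sum_up_t\cdot z[u]\le\sum_uQ[t]\cdot z[u]\le Cn^2$. Also,
$$X_{t+n}^2\le X_t^2+2p_t\cdot\sum_u\bigl(a[u]-S[u]+z[u]\bigr)+Cn^2 .$$
Let $E_t$ denote expectation given the past at the start of slot $t$. Combining these estimates with (14),
$$E_t[X_{t+n}^2-X_t^2]\le-(2\kappa n-C)X_t+Cn^2 .$$

Fix $n$ so that $2\kappa n-C\ge1$, and let the constants depend on it. Since $|X_{t+n}-X_t|\le C$, expansion gives
$$X_{t+n}^3-X_t^3\le\tfrac32X_t(X_{t+n}^2-X_t^2)+C(1+X_t).$$
Therefore $E[X_{t+n}^3-X_t^3]\le-EX_t^2+C$. Summing over $t$ yields
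$$\sum_{t\le\tau}EX_t^2\le C\tau. \tag{15}$$

*Part 3: The upper bound.* If $U_t>0$, then $q_t\le C(1+X_t)$. There are two cases.

- If $G_t(c)>0$, it is bounded below by a positive constant. By (13), $q_tG_t(c)=G_t(q_tc)\le C(1+X_t)$.
- If $c_iz_i[t]>0$ for some $i$, then $q_tc_i\le Q_i[t]+X_t\le1+X_t$.

Squaring (12) now gives
$$W_{t+1}^2-W_t^2\le2W_t\xi_t+\xi_t^2+CU_t(1+X_t).$$
Since $W_t$ and $\xi_t$ are independent,
$$2\varepsilon\sum_{t\le\tau}EW_t\le(\nu^2+\varepsilon^2)\tau+C\sum_{t\le\tau}E[U_t(1+X_t)]. \tag{16}$$

When $\rho$ is close to $\rho^*$ and $\varepsilon>0$, it has positive margin. The application of Lemma 2 in Theorem 2 then gives $E|W_{\tau+1}|=O(\sqrt\tau)$. By (12), $\sum_{t\le\tau}EU_t=\varepsilon\tau+o(\tau)$.

By the Cauchy–Schwarz inequality, $U_t\le C$ and (15), the last sum in (16) is at most $C\sqrt\varepsilon\,\tau+o(\tau)$. Dividing (16) by $2\varepsilon\tau$ proves the upper bound.

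In a matroid network, Lemma 5 shows that $c=\mathbf 1_A/\sqrt{|A|}$ for some $A$. Then
$$\sqrt{|A|}\,q_t\le\|Q[t]\|_1\le\sqrt{|A|}\,q_t+\sqrt N X_t ,$$
and the last assertion follows from (15). ∎
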